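# The price of selecting and aggregating fixed predictors in Kullback-Leibler synthesis loss under Gamma noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely one can match the best of $M$ fixed predictors of a positive signal observed under independent Gamma noise of known shape $L$. Performance is measured by the Kullback-Leibler synthesis loss, uniformly over the dimension and the signal. Under Gaussian noise, the optimal remainder in such oracle inequalities is of order $\log M$. Under Gamma noise with $L>1$, it is of order exactly $M^{1/L}$: we construct an estimator that attains this order with leading constant one, and no estimator improves it with any fixed leading constant. For $L<1$, no such inequality exists. For $L>2$, minimizing Deledalle's unbiased loss estimator SUKLS gives a leading constant of order $\log M$ and a remainder of order $M^{1/(L-1)}$. Among rules that return one of the predictors, this order of the constant is optimal and, given such a constant, so is the remainder up to logarithmic factors.

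**Keywords:** oracle inequality, Stein unbiased risk estimator, aggregation, Kullback-Leibler divergence, Gamma noise.

## 1. Introduction

We consider the problem of estimating a vector $\mu\in(0,\infty)^d$ from a noisy observation $Y$, given a list of candidate predictors. Deledalle [8] proposed to choose among predictors by minimizing an unbiased estimate of a Kullback-Leibler (KL) loss. He observed that the choice is nearly optimal in simulations, and asked when this can be guaranteed. We determine what can be guaranteed for his estimator SUKLS under Gamma noise, its main application, and how much any other method can gain. We first describe the noise, the loss and the form of the guarantees.

**Gamma noise.** We observe $Y_i=\mu_iX_i$ for $i=1,\dots,d$, where the $X_i$ are independent copies of a Gamma variable $X$ with mean one and known shape $L>0$. We write $P_\mu$ for the law of $Y$. As in speckle imaging, we call the coordinates pixels and $L$ the number of looks.

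**Synthesis loss.** Let $\varphi(x)=x-1-\log x$. The KL synthesis loss of $m\in(0,\infty)^d$ is
$$K_\mu(m)=\mathcal D(P_m\|P_\mu)=L\sum_{i=1}^d\varphi(m_i/\mu_i).$$
For $L>1$ and a fixed vector $m$, the estimator of [8, Theorem 4.1] is
$$\mathrm{SUKLS}(m)=\sum_{i=1}^d\Big[\frac{(L-1)m_i}{Y_i}-L\log m_i-L\Big].$$
Its expectation is $K_\mu(m)$ plus a term that does not depend on $m$. The appeal of this loss is that it treats dark and bright pixels alike. We therefore look for guarantees that put no bound on the range of intensities.

**Oracle inequalities.** Fix $M\ge2$. A *procedure* receives $Y$ and a list $m^1,\dots,m^M\in(0,\infty)^d$, and returns $\hat\mu\in(0,\infty)^d$. It may be randomized. It is a *selector* if $\hat\mu=m^{\hat\jmath}$ for some index $\hat\jmath$. For finite $C\ge1$ and $R\ge0$, a procedure satisfies $\mathrm{OI}(C,R)$ if
$$\mathbb E\,K_\mu(\hat\mu)\le C\min_{j\le M}K_\mu(m^j)+R$$
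for every $d$, every list and every $\mu$. We call $C$ the leading constant and $R$ the remainder. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $L$.

**Contributions.** Table 1 summarizes the results.

1. With a fixed leading constant, every procedure has a remainder at least of order $M^{1/L}$, and no inequality holds if $L<1$. For $L>1$, selectors with $C=M^{o(1)}$ have the larger exponent $1/(L-1)$ (Theorem 3.1). These bounds also hold for lists of linear averaging filters.
2. For $L>2$ and fixed candidates, minimizing SUKLS attains the exponent $1/(L-1)$. For $1<L\le2$, its risk is unbounded even when one of three candidates equals $\mu$ (Theorem 4.1).
3. For every $L>1$, a procedure that modifies and combines the candidates attains the remainder $M^{1/L}$ with leading constant one (Theorem 5.2). The candidates may be fixed or may depend on earlier pixels.

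In terms of exponents, and for $L>2$, SUKLS can thus be improved by exactly one look, and only by leaving the list.

*Table 1. Oracle inequalities for $M$ fixed candidates.*

| Procedure | Shape | Leading constant $C$ | Remainder $R$ |
|---|---|---|---|
| SUKLS minimizer, $M\ge3$ | $1<L\le2$ | any | infinite |
| SUKLS minimizer | $L>2$ | $\asymp\log M$ | $\asymp M^{1/(L-1)}$ |
| Any selector | $L>1$ | $\gtrsim\log M$ | $\ge M^{1/(L-1)-o(1)}$ if $C=M^{o(1)}$ |
| Best procedure | $L>1$ | $1$ | $\asymp M^{1/L}$ |
| Any procedure | $L<1$ | any | infinite |

## 2. Oracle inequalities under Gaussian noise and beyond

This section reviews the closest results and states the tools we borrow.

**Gaussian noise.** In this case the synthesis loss is a multiple of the squared error, and SUKLS reduces to Stein's estimator SURE [21]. Exponential weights satisfy an oracle inequality with leading constant one and a remainder of order $\log M$ [16, 7], and this order is optimal [22, 20]. Extensions cover affine predictors [4, 19] and SURE-tuned Lipschitz predictors [5]. Selectors are known to be suboptimal for squared losses [14], and Bellec [3] shows that unbiased risk minimization is optimal among selectors in density estimation.

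**Exponential family.** Rigollet [20] obtains a remainder of order $\log M$ for the analysis loss $\mathcal D(P_\mu\|P_{\hat\mu})$. He assumes that the variance is bounded above on the whole family and bounded below on the convex hull of the candidates. Butucea et al. [6] treat the same direction of the divergence for densities and spectral densities with bounded logarithms. For the synthesis loss, Hannig and Lee [11, 12] give consistent loss estimators for kernel smoothers, and [8] gives unbiased estimators and reliability bounds. We know of no earlier minimax result on selection or aggregation for this loss.

We use the standard facts
$$\mathbb P(X\le x)\le(ex)^L\ \ (x>0),\qquad \mathbb P(X\le x)\gtrsim x^L\ \ (x\le1),\qquad \mathbb E\varphi(X)\le1/L.\tag{2.1}$$
The following integration by parts goes back to Hudson [13]; see also [9].

**Lemma 2.1 (Stein's lemma for Gamma noise).** *Let $Y=X/\lambda$ with $\lambda>0$, and let $g$ be Lipschitz on $[0,\infty)$ with $g(0)=0$. Then*
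$$\mathbb E[\lambda g(Y)]=\mathbb E[Dg(Y)],\qquad\text{where}\quad Dg(y)=\frac{(L-1)g(y)/y+g'(y)}{L}.$$

If also $\inf_y g(y)/y>0$, we obtain SUKLS for a single pixel, in the form
$$\hat\ell(g)=Dg-\log(g/y),\qquad \mathbb E\,\hat\ell(g)(Y)=\mathbb E\,\varphi(\lambda g(Y))+1+\mathbb E\log X.\tag{2.2}$$

**Lemma 2.2 (Fuk-Nagaev inequality [10]).** *Let $\zeta_i$ be independent and centered, with $v=\sum_i\mathbb E\zeta_i^2<\infty$. For all $x,y>0$,*
$$\mathbb P\Big(\sum_i\zeta_i\ge x\Big)\le\sum_i\mathbb P(\zeta_i>y)+\Big(\frac{ev}{xy}\Big)^{x/y}.$$

**Other related works.** Powers of $M$ appear in bounds for empirical risk minimization with heavy-tailed losses [17]. Here the observations have exponential tails, and the power of $M$ is unavoidable for every procedure. Section 5 uses the polynomial weights of Audibert and Bubeck [2]. Reducing aggregation to a one-step inequality follows Audibert [1], and designing the prediction together with biased loss estimates is an idea from partial monitoring [15]. By conditioning, our upper bounds also apply to candidates computed from independent data, such as looks set aside or obtained by thinning [18]. In that case $L$ counts the remaining looks.

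## 3. Lower bounds for the synthesis loss

Our first result rests on a flat image with one dark pixel. Overestimating this pixel is very costly, yet the noise makes many other pixels look just as dark.

**Theorem 3.1 (Dark pixel lower bound).** *Assume that a procedure satisfies $\mathrm{OI}(C,R)$, and put $\bar C=C\log(16C)$.*

*(i) Necessarily $L\ge1$ and*
$$R+\bar C\gtrsim(M/\bar C)^{1/L}.$$
*Moreover $R\ge c\,M^{1/L}$, where $c>0$ depends only on $L$ and $C$.*

*(ii) If the procedure is a selector, $L>1$ and $M\ge16$, then*
$$R+\bar C\gtrsim(M/\bar C)^{1/(L-1)}\qquad\text{and}\qquad C\ge\frac{\log M}{8L}.$$

*Proof.* Fix an integer $k\ge1$, and split $d=(M-1)k$ pixels into blocks $I_1,\dots,I_{M-1}$ of size $k$. Put
$$\rho=16C,\qquad T=16(R/L+k\bar C)\ge\rho.$$
For $j<M$, let $m^j$ equal $1/\rho$ on $I_j$ and $1$ elsewhere. Let $m^M=\mathbf 1$. Write $Q_0=P_{\mathbf 1}$, and write $Q_i$ for the law of $Y$ when $\mu_i=1/T$ and all other entries of $\mu$ equal $1$.

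Under $Q_i$ with $i\in I_j$, the loss of $m^j$ is at most $L(k\log\rho+T/\rho)$. The risk of $\hat\mu$ is therefore at most
$$R+Lk\bar C+LT/16=LT/8.$$
On the event $\hat\mu_i\ge1/2$, the loss is at least $L\varphi(T/2)\ge LT/4$, because $\varphi(x)\ge x/2$ for $x\ge6$. Hence
$$Q_i(\hat\mu_i<1/2)\ge1/2.\tag{3.1}$$

*(i)* The likelihood ratio $\Lambda_i=dQ_i/dQ_0=T^Le^{-L(T-1)Y_i}$ is at most $T^L$. So (3.1) gives $Q_0(\hat\mu_i<1/2)\ge T^{-L}/2$ for every $i$. Under $Q_0$ the best candidate has zero loss, and thus
$$R\ge\tfrac12L\,\varphi(1/2)\,(M-1)\,k\,T^{-L}.\tag{3.2}$$
If $L<1$, the right side tends to infinity with $k$, which is a contradiction.

If $L\ge1$, take $k=\lfloor R/\bar C\rfloor+1$ and put $N=k\bar C$. Then $R\le N\le R+\bar C$ and $T\le32N$, so (3.2) gives $N^L\gtrsim M/\bar C$. This is the first bound. Next, (3.2) with $k=1$ bounds $R$ below by a positive function of $L$ and $C$. Together with the first bound, this gives the second.

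*(ii)* For a selector and $i\in I_j$, the event in (3.1) is $\{\hat\jmath=j\}$. Under $Q_0$ the $\Lambda_i$ are independent, with mean one and second moment at most $T^L$. Averaging (3.1) over $I_j$ and applying the Cauchy-Schwarz inequality, we get
$$\frac14\le Q_0(\hat\jmath=j)\;\mathbb E_{Q_0}\Big(\frac1k\sum_{i\in I_j}\Lambda_i\Big)^2\le Q_0(\hat\jmath=j)\Big(1+\frac{T^L}{k}\Big).$$
Summing over $j<M$ gives $(M-5)k\le4T^L$. With $k=\lfloor R/\bar C\rfloor+1$ again, this yields $N^{L-1}\gtrsim M/\bar C$.

For the bound on $C$, put $b=(\log M)/(4L)$. We may assume $b\ge1$. Take $d=M$, the candidates $m^j=\mathbf 1+s\,e_j$ with $s>0$, and the signals $\mu^i=\mathbf 1+(b-1)e_i$, where $(e_i)$ is the canonical basis. Since $\mathcal D(P_{\mu^i}\|P_{\mathbf 1})\le Lb$, Fano's inequality provides an $i$ with
$$P_{\mu^i}(\hat\jmath\ne i)\ge1-\frac{Lb+\log2}{\log M}\ge\frac12.$$
The oracle inequality at $\mu^i$ then gives
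$$\tfrac12L\varphi(1+s)\le CL\varphi\big((1+s)/b\big)+R.$$
Letting $s\to\infty$ shows that $C\ge b/2$. ∎

The signals in (3.1) have only two gray levels, with a ratio $T$ of the order of $R+\bar C$ for the final choice of $k$. The next two examples show that the obstruction is specific neither to fixed candidates nor to Gamma noise.

**Example 3.2 (Linear filters).** Suppose that a procedure satisfies the oracle inequality with constants $(C,R)$ for all lists of $M$ filters $y\mapsto W_jy$ with nonnegative entries and unit row sums. The oracle is now $\min_j\mathbb EK_\mu(W_jY)$. Then Theorem 3.1 holds with $R+4C$ in place of $R$.

Indeed, each list in the proof takes only two values. Append two flat regions of $n\ge d$ pixels with these two intensities. Their law is known, so their data can be simulated. Let filter $j$ return, at an original pixel $i$, the average of the region of intensity $m^j_i$. At an appended pixel, let it return the average of that pixel's own region.

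Each average is its intensity times a Gamma variable $X'$ of mean one and shape $nL$. By (2.1),
$$\mathbb E\varphi(rX')=\varphi(r)+\mathbb E\varphi(X')\le\varphi(r)+1/(nL).$$
So filter $j$ has risk at most $K_\mu(m^j)+3$. Restricting the output to the original pixels gives a procedure for the fixed list with constants $(C,R+3C)$. For a selector, we also replace the output of filter $\hat\jmath$ by $m^{\hat\jmath}$. As $n\to\infty$, this changes the risk by $o(1)$ at each of the finitely many signals used with that list.

**Example 3.3 (Poisson noise).** Here $K_\mu(m)=\sum_i[m_i\log(m_i/\mu_i)-m_i+\mu_i]$, a loss for which [8] has no unbiased estimator. With two candidates and any $C$, every procedure has $R\ge d/36$ in dimension $d$.

Take $m^1=\mathbf 1$ and $m^2=\mathbf 1/(4C)$. Let $\mu_i=\epsilon$, with all other entries equal to $1$. As $\epsilon\to0$, the risk allowed by the oracle inequality is at most $\frac14\log(1/\epsilon)+O(1)$. The event $\hat\mu_i\ge1/2$ costs at least $\frac12\log(1/\epsilon)-O(1)$, and $Y_i=0$ with probability tending to one. Hence $P_{\mathbf 1}(\hat\mu_i<1/2\mid Y_i=0)\ge1/2$. Evaluating the risk at $\mu=\mathbf 1$ gives
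$$R\ge d\cdot\frac1{2e}\cdot\frac{1-\log2}{2}\ge\frac d{36}.$$

## 4. Reliability of selection by SUKLS

We now show that, for $L>2$, minimizing SUKLS matches the bounds for selectors in Theorem 3.1, up to logarithmic factors in the remainder.

**Theorem 4.1 (Selection by SUKLS).** *Let $\hat\jmath$ minimize $\mathrm{SUKLS}(m^j)$ over a list of $M$ fixed vectors.*

*(i) If $L>2$, then for every $d$, every list and every $\mu$,*
$$\mathbb EK_\mu(m^{\hat\jmath})\lesssim(\log M)\min_jK_\mu(m^j)+M^{1/(L-1)}.$$

*(ii) If $L>2$, there are a signal $\mu$ and a list containing it such that $\mathbb EK_\mu(m^{\hat\jmath})\gtrsim M^{1/(L-1)}$.*

*(iii) If $1<L\le2$ and $M\ge3$, then $\mathbb EK_\mu(m^{\hat\jmath})$ is unbounded over dimensions and lists that contain $\mu$.*

*Proof.* Let $Z_i=(L-1)/(LX_i)$. Then $\mathbb EZ_i=1$, and $\mathbb P(Z_i>z)\asymp z^{-L}$ for $z\ge1$. For a candidate $m$, put $r_i=m_i/\mu_i$ and
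$$\kappa=\sum_i\varphi(r_i),\qquad S=\sum_i\big[(r_i-1)Z_i-\log r_i\big]=\kappa+\sum_i(r_i-1)(Z_i-1).$$
Then $K_\mu(m)=L\kappa$, and $\mathrm{SUKLS}(m)-LS$ does not depend on $m$. Thus $\hat\jmath$ minimizes $S_j$, where the subscript refers to the candidate.

*(i)* Since $e^{-x}\le x^{-2}$ and $\mathbb EZ_1^{-2}<\infty$, there is $r_0\ge2$, depending only on $L$, such that
$$\mathbb Ee^{-(r-1)Z_1/2}\le1/r\qquad\text{for all }r>r_0.$$
Fix a candidate and let $J=\{i:r_i>r_0\}$. Let $\kappa^{(0)}$ and $S^{(0)}$ be the parts of $\kappa$ and $S$ indexed by $i\notin J$. Then $S=S^{(0)}+S^{(1)}+S^{(2)}$, where
$$S^{(1)}=\sum_{i\in J}\big[\tfrac12(r_i-1)Z_i-\log r_i\big],\qquad S^{(2)}=\tfrac12\sum_{i\in J}(r_i-1)Z_i.$$
Define
$$H=\big(\tfrac12\kappa^{(0)}-S^{(0)}\big)_+,\qquad H'=(-S^{(1)})_+,\qquad G=\frac{\sum_{i\in J}(r_i-1)/Z_i}{\sum_{i\in J}(r_i-1)},\qquad\Gamma=2+2G,$$
with $G=0$ if $J$ is empty. The Cauchy-Schwarz inequality gives $\sum_{i\in J}(r_i-1)\le2GS^{(2)}$. Therefore
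$$\kappa\le\kappa^{(0)}+2GS^{(2)}\le\Gamma\big(\tfrac12\kappa^{(0)}+S^{(2)}\big)\le\Gamma\,(S+H+H').\tag{4.1}$$

The choice of $r_0$ gives $\mathbb Ee^{-S^{(1)}}\le1$, so $\mathbb P(H'>t)\le e^{-t}$. Jensen's inequality gives $\mathbb Ee^{G/2}\le\mathbb Ee^{1/(2Z_1)}<\infty$. Hence $\max_j\Gamma_j$ and $\max_jH'_j$ have $L^2$ norms $\lesssim\log M$.

The event $H>t$ means that
$$\sum_{i\notin J}(1-r_i)(Z_i-1)>x,\qquad\text{where }x=t+\kappa^{(0)}/2.$$
For $r\le r_0$ we have $|r-1|^L\lesssim(r-1)^2\lesssim\varphi(r)$. Lemma 2.2 with $y=x/(L-1)$ gives
$$\mathbb P(H>t)\lesssim\kappa^{(0)}x^{-L}+(\kappa^{(0)}/x^2)^{L-1}\lesssim t^{1-L}.$$
The variables $\Gamma$ and $H$ depend on disjoint sets of pixels, and $\mathbb E\Gamma^{L-1}\lesssim1$. So $\mathbb P(\Gamma H>t)\lesssim t^{1-L}$ as well. Since $L>2$, a union bound yields
$$\mathbb E\max_j\Gamma_jH_j\lesssim\int_0^\infty\min(1,Mt^{1-L})\,dt\lesssim M^{1/(L-1)}.$$

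Let $*$ be the index of a best candidate. We have $\operatorname{Var}Z_1=1/(L-2)$ and $(r-1)^2\lesssim\varphi(r)+\varphi(r)^2$, so $\mathbb ES_*^2\lesssim(1+\kappa_*)^2$. By (4.1) and $S_{\hat\jmath}\le S_*$,
$$\kappa_{\hat\jmath}\le\big(\max_j\Gamma_j\big)\big(|S_*|+\max_jH'_j\big)+\max_j\Gamma_jH_j.$$
By the Cauchy-Schwarz inequality, the expectation of the right side is
$$\lesssim(1+\kappa_*)\log M+\log^2M+M^{1/(L-1)}.$$
This proves (i).

*(ii)* Take the block list of Theorem 3.1 with $\rho=2$ and $k=\lfloor M^{1/(L-1)}\rfloor$, and let $\mu=m^M=\mathbf 1$. Then $S_M=0$, and $S_j=k\log2-\frac12\sum_{i\in I_j}Z_i$ for $j<M$. If some $Z_i$ exceeds $2k$, a wrong candidate is selected and the loss is $Lk\varphi(1/2)$. This event has probability $\gtrsim1$, because
$$d\,\mathbb P(Z_1>2k)\gtrsim(M-1)k^{1-L}\ge1/2.$$

*(iii)* Fix $t>0$ and let $d>t^2$. Take $\mu=\mathbf 1$ and the candidates $\mathbf 1$ and $(1\pm t/\sqrt d)\mathbf 1$, with repetitions if $M>3$. Their values of $S$ are $0$ and
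$$d\,\varphi(1\pm t/\sqrt d)\pm tW_d,\qquad\text{where }W_d=d^{-1/2}\sum_i(Z_i-1).$$
Let $\psi$ be the characteristic function of $Z_1$. Since $Z_1$ has infinite variance, Fatou's lemma gives, for $u\ne0$,
$$d\big(1-|\psi(u/\sqrt d)|^2\big)=d\,\mathbb E\big[1-\cos\big(u(Z_1-Z_2)/\sqrt d\big)\big]\to\infty.$$
So the characteristic function of $W_d$ tends to zero at every $u\ne0$. Integrating it against a Gaussian density shows that $\mathbb Ee^{-W_d^2/2}\to0$, that is, $|W_d|\to\infty$ in probability. As $d\,\varphi(1\pm t/\sqrt d)\to t^2/2$, a wrong candidate is selected with probability tending to one. The risk tends to $Lt^2/2$, and $t$ is arbitrary. ∎

## 5. Optimal aggregation for the synthesis loss

We turn to the procedure that attains the exponent $1/L$. It scans the pixels once and keeps a weight $w_j$ for each candidate.

In Theorem 4.1(ii), a single very dark observation makes a poor candidate win. To prevent this, we let each observation change the score of candidate $j$ by at most a constant times $w_j^{-1/L}$. The pixel may really be dark, however, so we compensate by lowering the prediction there. The following lemma shows that this can be done with leading constant one.

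**Lemma 5.1 (One pixel).** *Let $L>1$. There is $B\ge1$, depending only on $L$, with the following property. Let $m_1,\dots,m_M>0$, let $w_1,\dots,w_M>0$ sum to one, and put $T_j=w_j^{-1/L}$. There are functions $\hat m>0$ and $z_1,\dots,z_M$ on $(0,\infty)$, with $|z_j|\le BT_j$, such that for every $\lambda>0$ and every $k\le M$,*
$$\mathbb E\,\ell(\hat m)-\ell(m_k)\le\mathbb E\Big[z_k-\sum_jw_jz_j-\frac1B\sum_j\frac{w_jz_j^2}{T_j}\Big].\tag{5.1}$$
*Here $\ell(m)=\varphi(\lambda m)$, and all functions are evaluated at $Y=X/\lambda$. The functions do not depend on $\lambda$ and are jointly measurable in $(y,m,w)$.*

*Proof.* **Centering.** Let $\delta=1/16$ and $\tau(x)=\max(-\delta,\min(\delta,x-1))$. The map $s\mapsto\sum_jw_j\tau(m_j/s)$ is continuous and goes from $\delta$ to $-\delta$. We divide $y$ and the $m_j$ by its smallest zero, and multiply $\lambda$ by the same number. This leaves the losses unchanged, so we may assume that
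$$t_j=\tau(m_j)\quad\text{satisfies}\quad\sum_jw_jt_j=0.$$
Put $\sigma^2=\sum_jw_jt_j^2$. If $\sigma=0$, all $m_j$ equal $1$, and we take $\hat m=1$ and $z_j=0$. Assume from now on that $\sigma>0$.

Call $j$ *near* if $|m_j-1|\le\delta$, and *far* otherwise. Because $\sum_jw_jt_j=0$, each of the sets $\{j:m_j\ge1-\delta\}$ and $\{j:m_j\le1+\delta\}$ has weight at least $1/2$.

**Construction.** Put
$$\varepsilon=\mathbb P(1/2\le X\le2)/144,\qquad\eta=2\varepsilon\sigma^2.$$
Let $A$ be a large constant, depending only on $L$, to be fixed in Steps 1 and 2. We require $\theta:=(8e/A)^L\le1/16$, which implies $A\ge11$. Put $A_*=A\sigma^{-2/L}\ge A$.

Write $\langle f\rangle=\mathbb Ef(X)$, and write $[x]_b$ for the point of $[y/b,by]$ closest to $x$. Define the following functions of $y$:
$$f_j=\min(1,AT_jy),\qquad h=\max_j|t_j|(1-f_j),\qquad\chi=[1]_{A_*},$$
$$q_0=1-6(h-\langle h\rangle),\qquad q_j=q_0+t_jf_j/\langle f_j\rangle.$$
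The modified center and the modified candidates are
$$g_0=q_0\chi,\qquad g_j=q_j\chi\quad(j\text{ near}),\qquad g_j=[m_j]_A\quad(j\text{ far}).$$
With $\hat\ell$ as in (2.2), computed with right derivatives, we set
$$\hat m=(1-\eta)\sum_jw_jg_j+\eta y,\qquad z_j=\hat\ell(g_0)-\hat\ell(g_j)+\varepsilon t_j^2.$$
The factor $f_j$ removes the difference between candidate $j$ and the center at very dark observations. The function $h$ lowers all near candidates there.

For $\lambda\le8$, (2.1) gives $\mathbb P(f_j(Y)<1)\le\theta w_j$. Bounding the maximum in $h$ by a sum, we get
$$\mathbb Eh\le\theta\sigma,\qquad\mathbb Eh^2\le\theta\sigma^2\qquad(\lambda\le8).\tag{5.2}$$
The case $\lambda=1$ gives $\langle h\rangle\le\theta\sigma$ and $\langle f_j\rangle\ge1/2$. As $0\le h\le\delta$, the functions $q_0$ and $q_j$ take values in $[1/2,3/2]$. So (2.2) applies to $g_0,\dots,g_M$.

**Step 1: the modification costs little.** We claim that, for $A$ large enough,
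$$\mathbb E\ell(g_j)\le\ell(m_j)+\varepsilon(\sigma^2+t_j^2)\qquad\text{for all }j\ge1\text{ and }\lambda>0.\tag{5.3}$$
In this step, implied constants do not depend on $A$.

Let $j$ be near, and put $v_j=6h+t_j(1-f_j)/\langle f_j\rangle$. Then
$$4h\le v_j\le8h,\qquad\Delta_j:=q_j-m_j=\langle v_j\rangle-v_j.$$
By convexity,
$$\ell(q_j)-\ell(m_j)\le(\lambda-1/q_j)\Delta_j.\tag{5.4}$$
The functions $h$ and $v_j$ vanish for $y\ge1/11$. The density of $Y$ with respect to the law of $X$ is $(\lambda e^{-(\lambda-1)y})^L$.

Suppose that $\lambda\le8$. For $y\le1/11$, this density minus one has the sign of $\lambda-1$. Hence $(\lambda-1)\mathbb E\Delta_j\le0$. The remaining part of (5.4) satisfies
$$(1-1/q_j)\Delta_j\le2(|t_j|+|\Delta_j|)|\Delta_j|.$$
By (5.2), $\mathbb E|\Delta_j|\le16\theta\sigma$ and $\mathbb E\Delta_j^2\le128\theta\sigma^2$. So $\mathbb E\ell(q_j)-\ell(m_j)\lesssim\theta(\sigma^2+t_j^2)$.

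Suppose that $\lambda\ge8$. Then $\lambda/2\le\lambda-1/q_j\le\lambda$, so the right side of (5.4) is at most $\lambda(8\langle h\rangle-2h)$. Since $h$ is nonincreasing and $(8e^{-7y})^L\ge4$ for $y\le1/11$,
$$\mathbb Eh(Y)\ge\mathbb Eh(X/8)\ge4\langle h\rangle.$$
So $\mathbb E\ell(q_j)\le\ell(m_j)$ in this case.

It remains to bound the effect of clipping. Let $b\ge1$, and suppose that $x'=x$, or $bY\le x'\le x$, or $x\le x'\le Y/b$. Then
$$\ell(x')-\ell(x)\le\log_+\frac1{bX}+\Big(\frac Xb\Big)^L.\tag{5.5}$$
Indeed, in the second case either $\lambda x'\ge1$ and the loss does not increase, or $bX\le\lambda x'<1$ and $\ell(x')\le\log(1/(bX))$. In the third case either $\lambda x'\le1$ and the loss does not increase, or $1<\lambda x'\le X/b$ and $\ell(x')\le X/b\le(X/b)^L$.

By (2.1), the right side of (5.5) has expectation $\lesssim b^{-L}$. For near $j$, apply this with $(x,x',b)=(q_j,g_j,A_*/2)$; the cost is $\lesssim A^{-L}\sigma^2$. For far $j$, apply it with $(m_j,g_j,A)$; the cost is $\lesssim A^{-L}t_j^2$, since $|t_j|=\delta$. This proves (5.3) for large $A$.

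**Step 2: averaging gains more than this cost.** Put
$$\bar g=\sum_jw_jg_j,\qquad U=\sum_jw_j\ell(g_j),\qquad V=U-\ell(\bar g)=\sum_jw_j\varphi(g_j/\bar g)\ge0.$$
We claim that, for $A$ large enough,
$$V+\eta U\ge\sigma^2/12\qquad\text{whenever }1/2\le X\le2.\tag{5.6}$$

First let $2/A\le Y\le A/2$. Then $h=0$ and $\chi=1$. For near $j$ we have $g_j=m_j+\langle v_j\rangle$, with $0\le\langle v_j\rangle\le8\theta\sigma\le\sigma/2$. For far $j$ we have $\tau(g_j)=t_j$, because $[Y/A,AY]$ contains $[1/2,2]$. Thus $|\tau(g_j)-t_j|\le\sigma/2$ for every $j$.

For $a,b>0$, let $a',b'$ be their projections on $[1-\delta,1+\delta]$. The ratio $a'/b'$ lies between $1$ and $a/b$, so
$$\varphi(a/b)\ge\varphi(a'/b')\ge\frac{(a'-b')^2}{2\max(a',b')^2}\ge\frac{(\tau(a)-\tau(b))^2}{3}.$$
Also $\sum_jw_j(t_j-\tau(\bar g))^2\ge\sigma^2$, since the $t_j$ are centered. The triangle inequality in $L^2(w)$ now gives $V\ge(\sigma-\sigma/2)^2/3=\sigma^2/12$.

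If $Y<2/A$, every $j$ with $m_j\ge1-\delta$ has $g_j\ge AY/4$, hence $\lambda g_j\ge A/8$. If $Y>A/2$, every $j$ with $m_j\le1+\delta$ has $g_j\le3Y/A$, hence $\lambda g_j\le8/A$. In both cases these indices have weight at least $1/2$, so $U\ge\frac12\varphi(8/A)$. This proves (5.6) once $\varepsilon\varphi(8/A)\ge1/12$. We now fix $A$.

By (5.6) and the choice of $\varepsilon$, we have $\mathbb E[V+\eta U]\ge6\eta$. Using convexity, $\mathbb E\ell(Y)=\mathbb E\varphi(X)\le1$ and $\eta\le1/2$, we get
$$\mathbb E\ell(\hat m)\le(1-\eta)\mathbb E[U-V]+\eta\le\mathbb EU-\tfrac\eta2\mathbb EU-\tfrac12\mathbb E[V+\eta U]+\eta\le\mathbb EU-\tfrac\eta2\mathbb EU-2\eta.$$
On the other hand, (2.2) and (5.3) give
$$\mathbb E\Big[z_k-\sum_jw_jz_j\Big]=\mathbb EU-\mathbb E\ell(g_k)+\varepsilon(t_k^2-\sigma^2)\ge\mathbb EU-\ell(m_k)-\eta.$$
Combining the last two displays,
$$\mathbb E\ell(\hat m)-\ell(m_k)\le\mathbb E\Big[z_k-\sum_jw_jz_j\Big]-\varepsilon\sigma^2(1+\mathbb EU).\tag{5.7}$$

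**Step 3: size of the scores.** Put $\Xi=1+\chi/y+|\log(\chi/y)|$, so that $\Xi\le3A_*$. We claim that
$$|z_j|\lesssim|t_j|\min(T_j,\Xi),\qquad\mathbb E\,\Xi\lesssim1+\mathbb EU.\tag{5.8}$$

Each function $g$ among $f_j$, $\chi$ and $q_0$ satisfies $0\le yg'\le g$. For $q_0$, this follows from $0\le-yh'\le\delta$. A product $g$ of two of these functions therefore satisfies $0\le Dg\le2g/y$.

For near $j$,
$$z_j=-\frac{t_j}{\langle f_j\rangle}D(f_j\chi)+\log\frac{q_j}{q_0}+\varepsilon t_j^2,\qquad\text{so}\qquad|z_j|\le|t_j|\,(4f_j\chi/y+5).$$
We have $f_j\chi/y\le\Xi$. We also have $f_j\chi/y\le AT_j$: if $\chi\le1$, use $f_j\le AT_jy$, and if $\chi>1$, use $\chi/y=1/A_*$.

For far $j$, we have $|\hat\ell(g_j)|\le A+\log A$ and $|\hat\ell(g_0)|\le3\Xi$. Moreover $|t_j|=\delta$ and $\sigma^2\ge w_j\delta^2$, so $\Xi\le3A_*\lesssim T_j$. This proves the first part of (5.8).

If the far indices have weight at least $1/2$, then $\sigma^2\ge\delta^2/2$ and $\Xi\lesssim1$, which gives the second part. Otherwise, we use
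$$\chi/y\le\tfrac L{L-1}D\chi,\qquad|\log(\chi/Y)|\le|\log(\lambda\chi)|+|\log X|.$$
Lemma 2.1 then gives $\mathbb E\,\Xi\lesssim1+\mathbb E[\lambda\chi+|\log(\lambda\chi)|]$. For near $j$, we have $g_j/\chi\in[1/2,3/2]$. As $x+|\log x|\lesssim1+\varphi(x)$, it follows that $\mathbb E\,\Xi\lesssim1+\mathbb E\ell(g_j)$. Averaging over the near indices, whose weight exceeds $1/2$, completes the proof of (5.8).

By (5.8), $|z_j|\lesssim T_j$ and
$$\mathbb E\sum_j\frac{w_jz_j^2}{T_j}\lesssim\sigma^2\,\mathbb E\,\Xi\lesssim\sigma^2(1+\mathbb EU).$$
Together with (5.7), this proves the lemma for $B$ large enough. ∎

We call a positive predictor $m(Y)$ *causal* if each $m_i$ is a measurable function of $Y_1,\dots,Y_{i-1}$. Fixed vectors are causal, and no smoothness is required.

**Theorem 5.2 (Optimal aggregation).** *Let $L>1$. There is a constant $c_L$ such that, for every $d$ and all causal predictors $m^1,\dots,m^M$, the estimator $\hat\mu$ constructed below satisfies*
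$$\mathbb EK_\mu(\hat\mu)\le\min_{j\le M}\mathbb EK_\mu(m^j)+c_LM^{1/L}\qquad\text{for all }\mu\in(0,\infty)^d.$$

*Proof.* Let $\beta=L2^LB$. For $u\in\mathbb R^M$, define
$$\Phi(u)=\min_{\nu>\max_ju_j}\Big\{\nu+\frac\beta{L-1}\sum_j\Big(\frac{\nu-u_j}\beta\Big)^{1-L}\Big\}.$$
The function in braces is strictly convex and diverges at both ends of its domain. At its minimizer $\nu$, the numbers
$$w_j(u)=\Big(\frac{\nu-u_j}\beta\Big)^{-L}$$
sum to one, and $\nu-u_j=\beta T_j$ with $T_j=w_j^{-1/L}$. We have
$$\Phi(u)\ge\max_ju_j,\qquad\Phi(0)=\tfrac L{L-1}\,\beta M^{1/L}.\tag{5.9}$$

Suppose that $|z_j|\le BT_j$ for all $j$, so that $x_j=z_j/(\beta T_j)$ satisfies $|x_j|\le1/2$. For $|x|\le1/2$, Taylor's formula gives
$$(1-x)^{1-L}\le1+(L-1)x+(L-1)L2^Lx^2.$$
Using the same $\nu$ in the definition of $\Phi(u+z)$, we obtain
$$\Phi(u+z)\le\Phi(u)+\sum_jw_jz_j+\frac1B\sum_j\frac{w_jz_j^2}{T_j}.\tag{5.10}$$

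The estimator starts from $u^0=0$. At pixel $i$, it applies Lemma 5.1 to the values $m_i^1,\dots,m_i^M$ and the weights $w(u^{i-1})$, and sets
$$\hat\mu_i=\hat m(Y_i),\qquad u^i=u^{i-1}+z(Y_i).$$
Since $\nu\le\max_ju_j+\beta M^{1/L}$, induction shows that each $u^i$ is a bounded random vector.

The inputs at pixel $i$ are independent of $Y_i$. We may therefore apply (5.1) conditionally on the past, with $\lambda=1/\mu_i$. Combined with (5.10), it gives for every $k$
$$\mathbb E\varphi(\hat\mu_i/\mu_i)\le\mathbb E\varphi(m^k_i/\mu_i)+\mathbb E\big[u^i_k-u^{i-1}_k-\Phi(u^i)+\Phi(u^{i-1})\big].$$
Summed over $i$, the last terms add up to $\mathbb E[u^d_k-\Phi(u^d)]+\Phi(0)$. By (5.9), this is at most $\Phi(0)$. Multiplying by $L$ gives the result with $c_L=L^2\beta/(L-1)$. ∎

By Theorems 3.1 and 5.2, for every $L>1$ and every fixed $C\ge1$, the smallest remainder in $\mathrm{OI}(C,R)$ is of order $M^{1/L}$.

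**Example 5.3.** Take $L=3$, as in two of the denoising experiments of [8]. The worst-case remainder is of order $M^{1/2}$ for the SUKLS minimizer and $M^{1/3}$ for the best procedure. For $L=2$, SUKLS is still unbiased, but its minimizer satisfies no oracle inequality once $M\ge3$, whereas the optimal remainder is of order $M^{1/2}$. These are worst cases over all lists. They do not contradict the good behavior reported in [8] for one-parameter families of filters.

## 6. Implementation details for the proposed estimator

The estimator of Theorem 5.2 makes one pass over the image. At each pixel it solves two monotone scalar equations, one for $\nu$ and one for the center. It also forms $h$, the upper envelope of $M$ lines and zero. The constants $\langle h\rangle$ and $\langle f_j\rangle$ are Gamma integrals of piecewise linear functions and require $O(M)$ evaluations of the incomplete Gamma function. We have not optimized $A$ and $B$, and the values given by the proof are too large for practical use.

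## 7. Conclusion

We studied oracle inequalities for the synthesis loss under Gamma noise, uniformly over dimensions, signals and lists of fixed candidates. We reached three conclusions:

1. The optimal remainder is of order $M^{1/L}$ for $L>1$, and none is finite for $L<1$.
2. For $L>2$, minimizing SUKLS is optimal among selectors up to logarithmic factors, with exponent $1/(L-1)$.
3. For $1<L\le2$, minimizing SUKLS has no uniform guarantee, yet the same estimator, applied pixel by pixel to modified candidates, yields an optimal procedure.

Several questions remain open. At $L=1$ we have only the lower bound of order $M$. For selectors, a logarithmic gap remains when $L>2$, and we have no upper bound when $1<L\le2$. Finally, our lower bounds cover linear averaging filters, but our upper bounds do not cover filters that use the current or later pixels.

## References

[1] J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37, 2009.

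[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] P. C. Bellec. Optimal exponential bounds for aggregation of density estimators. *Bernoulli* 23, 2017.

[4] P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46, 2018.

[5] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 2021.

[6] C. Butucea, J.-F. Delmas, A. Dutfoy and R. Fischer. Optimal exponential bounds for aggregation of estimators for the Kullback-Leibler loss. *Electron. J. Stat.* 11, 2017.

[7] A. S. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.* 72, 2008.

[8] C.-A. Deledalle. Estimation of Kullback-Leibler losses for noisy recovery problems within the exponential family. *Electron. J. Stat.* 11, 2017. arXiv:1512.08191.

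[9] Y. C. Eldar. Generalized SURE for exponential families: applications to regularization. *IEEE Trans. Signal Process.* 57, 2009.

[10] D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 1971.

[11] J. Hannig and T. C. M. Lee. Kernel smoothing of periodograms under Kullback-Leibler discrepancy. *Signal Process.* 84, 2004.

[12] J. Hannig and T. C. M. Lee. On Poisson signal estimation under Kullback-Leibler discrepancy and squared risk. *J. Statist. Plann. Inference* 136, 2006.

[13] H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* 6, 1978.

[14] A. Juditsky, P. Rigollet and A. B. Tsybakov. Learning by mirror averaging. *Ann. Statist.* 36, 2008.

[15] T. Lattimore and Cs. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

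[16] G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52, 2006.

[17] C. Mitchell and S. van de Geer. General oracle inequalities for model selection. *Electron. J. Stat.* 3, 2009.

[18] A. Neufeld, A. Dharamshi, L. L. Gao and D. Witten. Data thinning for convolution-closed distributions. *J. Mach. Learn. Res.* 25, 2024.

[19] J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

[20] P. Rigollet. Kullback-Leibler aggregation and misspecified generalized linear models. *Ann. Statist.* 40, 2012.

[21] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

[22] A. B. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
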